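\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,bm,hyperref}
\newtheorem{observation}{Observation}
\newcommand{\far}{\operatorname{far}}
\newcommand{\ex}{\operatorname{ex}}
\title{The Price of a Deadline in Dynamic Network Creation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In the dynamic network creation game, each of $n$ players buys time-labelled edges at price $\alpha$ apiece.
It also pays the sum of its hop distances to the other players, measured along paths with strictly increasing labels.
We ask how many time instants selfish players need in order to sustain an efficient network, and restrict the labels to $1,\dots,\tau$.
Two instants are asymptotically enough for a central planner.
In contrast, for $\tau=2$ and $\alpha>2$, the sparsest Nash equilibrium has $\Theta(n^{3/2})$ edges, and the price of stability is $\Theta(1+\min\{\alpha,n\}/\sqrt n)$.
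For every $\tau\geq3$ and every $\alpha$, the price of stability is at most $\frac32+o(1)$.
Its supremum over $\alpha$ tends to $\frac32$ whenever $3\leq\tau\leq n^{o(1)}$.
For $\alpha=o(n)$ and $\tau\to\infty$, it equals
$1+\frac12\min\{1,\frac{\alpha\log n}{n\log\tau}\}+o(1)$.
Among lifetimes $\tau\geq3$, it tends to $1$ for all $\alpha=o(n)$ if and only if $\tau\geq n^{\Omega(1)}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Networks whose links are rented by the time slot usually operate under a deadline.
A radio frame has a fixed number of slots, and an overnight delivery service has room for only a few successive departures.
A central planner is hardly affected: everybody sends to a hub in the first slot, and the hub answers in the second.
Selfish participants do not sustain this schedule, because a participant whose link is already active in the first slot has no reason to pay for it again.
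They must instead arrange different links in a suitable order.
This paper asks how much time such an arrangement takes.

In the \emph{network creation game} of Fabrikant et al.~\cite{FLMPS03}, players buy edges at price $\alpha$ and pay their distances to all other players.
For $\alpha\geq2$, a star is both optimal and a Nash equilibrium.
The \emph{price of stability}, which compares the best equilibrium with the optimum, is then $1$.

Bil\`o et al.~\cite{BCFGKLS23,BCFGKLS24} introduced temporal versions of the game, in which a host graph prescribes the time labels and players only seek reachability.
With non-strict paths, they bound the price of anarchy by the lifetime of the host graph~\cite{BCFGKLS23}.
Gawendowicz et al.~\cite{GKMS26} let the players choose the labels, again with a reachability objective.
For strict paths and uniform label costs, they show that the price of stability is $1$, using an equilibrium with linearly many distinct labels.
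They also note that a logarithmic lifetime is necessary for connectivity when adjacent edges must have different labels.
Deadlines have been studied in centralized design as well, where one minimizes the number of labels placed on a given graph subject to a maximum age~\cite{MMS15,KMMS22,CDO25}.

Bui-Xuan et al.~\cite{BNSTY26} introduced the \emph{dynamic network creation game}, which combines freely chosen labels with hop distances along strict temporal paths.
They observe that the complete graph with all labels equal to $1$ is always an equilibrium.
This bounds the price of stability by $\frac\alpha4+\frac12$ for $\alpha\geq2$.
Their better bounds, for $2<\alpha\leq4$ and for $\alpha\geq\frac18n^2$, come from two families of sparse equilibria.
One is a labelling of $K_{2,n-2}$ with $n-2$ distinct labels, and the other uses $n-1$ labels.
Thus their dense equilibrium lasts one instant, whereas their sparse ones last about $n$ instants.
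To our knowledge, it has not been asked whether efficient equilibria have to be long.

In this paper, we study the price of stability $PoS_\tau(\alpha,n)$ of this game when labels are restricted to $\{1,\dots,\tau\}$.
It is not monotone in $\tau$.
For $\tau=1$ it equals $1$, since the planner also has to build the complete graph.
For larger $\tau$ we prove the following.
\begin{itemize}
\item If $\tau=2$ and $\alpha>2$, the sparsest equilibrium has $\Theta(n^{3/2})$ edges. Hence $PoS_2(\alpha,n)=\Theta(\sqrt n)$ for $\alpha\geq n$.
\item If $\tau\geq3$, then $PoS_\tau(\alpha,n)\leq\frac32+o(1)$ for every $\alpha$.
\item If $3\leq\tau\leq n^{o(1)}$, then $\sup_\alpha PoS_\tau(\alpha,n)\to\frac32$. In the worst case over $\alpha$, a subpolynomial lifetime is therefore no better than three instants.
\item If $\alpha=o(n)$ and $\tau\to\infty$, then
\[
PoS_\tau(\alpha,n)=1+\frac12\min\left\{1,\frac{\alpha\log n}{n\log\tau}\right\}+o(1).
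\]
\end{itemize}
For constant $\tau\geq3$ and $\alpha=o(n)$, we show that the transition from $1$ to $\frac32$ takes place at $\alpha=\Theta(n/\log n)$.
Inside this window, our bounds differ by at most $\frac18+o(1)$.

The bound of $\frac32$ from below rests on an effect that needs both free labels and hop distances.
The buyer of an edge can move it to time $1$ at no charge.
So players who buy later edges to a common hub must already be within two hops of each other.
Their labels must then tell them apart, as the words of a code do, and with $\tau$ symbols this takes about $\log n/\log\tau$ edges per player.
If the hubs pay for these edges instead, then each hub serves at most about $\alpha$ players, and reaching them in two hops rather than three costs as much as it saves.
The two terms of the minimum above correspond to these two options.
Our bound on the length of the code adapts the random deletion argument behind the theorem of Hansel~\cite{H64} and of Katona and Szemer\'edi~\cite{KS67} on biclique covers; see also~\cite{A23}.

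\section{Dynamic network creation game with a deadline}
\label{sec:definition}
We recall the out-reachability game of~\cite{BNSTY26} and add a \emph{lifetime} $\tau$.
We write $[\tau]=\{1,\dots,\tau\}$, and logarithms are in base $2$.
Asymptotic statements refer to $n\to\infty$, where $\alpha$ and $\tau$ may depend on $n$.

The game is played by a set $V$ of $n\geq4$ players and has an \emph{atomic cost} $\alpha>0$.
A \emph{strategy} of $v$ is a set $\bm s(v)\subseteq V\times[\tau]$.
If $(w,t)\in\bm s(v)$, then $v$ \emph{buys} the undirected edge $vw$ with label $t$.
All purchases together form the \emph{communication temporal graph} $\mathcal G$.
A \emph{temporal path} is a path with a choice of strictly increasing labels along its edges.
The distance $d(v,w)$ is the least number of edges in a temporal path from $v$ to $w$, and is infinite if there is no such path.
We call $\mathcal G$ \emph{temporally connected} if all distances are finite.
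The \emph{individual cost} and the \emph{social cost} are
\[
c(v)=\alpha|\bm s(v)|+\sum_{w\in V}d(v,w)
\qquad\text{and}\qquad
c(\mathcal G)=\sum_{v\in V}c(v).
\]
A profile is a \emph{(Nash) equilibrium} if no player can lower its cost by changing its own strategy.
Let $OPT_\tau(\alpha,n)$ be the least social cost of a profile.
Then $PoS_\tau(\alpha,n)$ is the least social cost of an equilibrium divided by $OPT_\tau(\alpha,n)$.
The map $t\mapsto\tau+1-t$ reverses all temporal paths, so our results on $PoS_\tau$ also hold for the in-reachability game of~\cite{BNSTY26} with lifetime $\tau$.

Let $m$ be the number of purchases, and let $\far(v)$ be the number of vertices $w$ with $d(v,w)\geq3$.
At most $2m$ ordered pairs are at distance $1$, so
\begin{equation}\label{eq:basic}
c(\mathcal G)\geq2n(n-1)+(\alpha-2)m+\sum_{v\in V}\far(v).
\end{equation}
Equality holds if there is no loop, every edge is bought once, and all distances are at most $2$.
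The next observation collects basic facts, most of which are in~\cite{BNSTY26}.

\begin{observation}\label{obs:basic}
\begin{enumerate}
\item[(i)] The equilibria with lifetime $\tau$ are exactly the equilibria of the game without deadline whose labels lie in $[\tau]$.
\item[(ii)] An equilibrium is temporally connected, has no loop, and each of its edges is bought exactly once.
\item[(iii)] If $\tau=1$ or $\alpha\leq2$, then $PoS_\tau(\alpha,n)=1$.
\item[(iv)] If $\tau\geq2$ and $\alpha\geq2$, then $2(n+\alpha)(n-3)\leq OPT_\tau(\alpha,n)\leq2(n+\alpha)n$.
\end{enumerate}
\end{observation}
\begin{proof}
A path from $v$ uses an edge at $v$ only as its first edge.
Hence lowering the labels of its own purchases to $1$ never hurts $v$, which gives (i).
For the same reason, if an edge is bought twice, then the later purchase (either one, in case of a tie) is useless to its buyer.
Loops are useless too, and every player can obtain a finite cost by buying all its incident edges.
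This gives (ii).

The complete graph with all labels $1$ is an equilibrium, since each player can reach the others only directly.
It is optimal for $\tau=1$.
It is also optimal for $\alpha\leq2$, because every unordered pair contributes at least $\min\{\alpha+2,4\}$ to the social cost.
This gives (iii).

A star with both labels $1$ and $2$ on every edge gives the upper bound in (iv).
By the gossip theorem~\cite{BS72}, temporal connectivity on $n\geq4$ vertices requires $m\geq2n-4$.
The lower bound follows from~\eqref{eq:basic}.
\qed
\end{proof}

By (iv), a deadline $\tau\geq2$ costs the planner only a factor $1+O(1/n)$.

From now on, every edge of the profiles under study is bought once.
Its buyer is its \emph{owner}, and $\lambda(vw)$ is its label.
An edge is \emph{late} if its label is at least $2$, and its endpoints are then \emph{late neighbours}.
The following lemma lists the deviations behind our lower bounds.
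Buying an early edge to another player in order to follow its paths, as in (c), is also used in~\cite{GKMS26}.

\begin{lemma}\label{lem:necessary}
Let $\alpha>2$ and $\tau\geq2$. Every equilibrium has the following properties.
\begin{enumerate}
\item[(a)] If $x$ owns $xw$ and $y$ is a late neighbour of $w$, then $d(x,y)\leq2$.
\item[(b)] For all $v$ and $w$, at most $\alpha$ late neighbours $y$ of $w$ satisfy $d(v,y)\geq3$.
\item[(c)] Suppose that $v$ drops some of its edges and buys $(z,1)$ for all $z$ in a set $Z\not\ni v$.
Suppose that for each dropped edge $vw$, some $z\in Z$ has an edge to $w$ with $2\leq\lambda(zw)\leq\lambda(vw)$.
Then no distance from $v$ grows by more than $1$.
\item[(d)] For $w\neq w'$, there are at most $2+2n/\alpha$ vertices to which both $w$ and $w'$ own late edges.
\item[(e)] For $w\neq w'$, at most two vertices have edges of label $\tau$ to both $w$ and $w'$.
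\end{enumerate}
\end{lemma}
\begin{proof}
If (a) fails, then $x$ gains by lowering the label of $xw$ to $1$.
If (b) fails, then $v$ gains by buying $(w,1)$.
For (c), replace a dropped first edge $vw$ by $vz,zw$.
This gives a temporal walk with one more edge, and the walk contains a temporal path with the same endpoints.

For (d), suppose that $j$ of these vertices $x$ satisfy $\lambda(w'x)\leq\lambda(wx)$.
Player $w$ can replace the $j$ corresponding edges by $(w',1)$.
By (c), we get $(j-1)\alpha\leq n$.
The other vertices are counted in the same way, with $w$ and $w'$ exchanged.

For (e), suppose first that a player $v$ owns two edges $vx,vx'$ of label $\tau$, and that some $z\neq v$ also has edges of label $\tau$ to $x$ and $x'$.
The edges $vx,vx'$ serve $v$ only to reach $x$ and $x'$.
Replacing them by $(z,1)$ saves $\alpha$ and adds at most $2$ to its distances, so this situation cannot occur.
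Now suppose that three vertices have edges of label $\tau$ to $w$ and $w'$.
Each of $w,w'$ owns at most one of these six edges.
Hence one of the three vertices owns both of its edges, and another one plays the role of $z$, a contradiction.
\qed
\end{proof}

To verify that a profile is an equilibrium, we split the individual cost.
For $W\subseteq V$, let $c_W(v)$ be $\alpha$ times the number of purchases of $v$ towards $W$, plus $\sum_{w\in W}d(v,w)$.
We say that $v$ is \emph{content with $W$} if $c_W(v)$ is finite and no strategy of finite cost gives it a smaller value.
A player who is content with every part of a partition of $V$ has no improving deviation.
An edge at $v$ is \emph{free} for $v$ if its other endpoint owns it.

\begin{observation}\label{obs:twohop}
Let $\alpha\geq1$, and suppose that $d(v,w)\leq2$ for all $w\in W$.
If every strategy of finite cost makes at least as many purchases towards $W$ as $\bm s(v)$, then $v$ is content with $W$.
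\end{observation}
\begin{proof}
Let $v$ have $f$ free edges to $W$.
With $j$ purchases towards $W$, we have $c_W(v)\geq\alpha j+2|W\setminus\{v\}|-f-j$.
This bound is nondecreasing in $j$, and $\bm s(v)$ attains it.
\qed
\end{proof}

In a temporal path from $v$, all edges but the first are late and do not depend on the strategy of $v$.
We call a vertex a \emph{leaf of $h$} if its only late edge goes to $h$.
Whatever $v$ plays, a temporal path from $v$ to a leaf of $h$ is a single edge or has $h$ as its last inner vertex.
In particular, $h$ can reach its leaves only directly.

\section{High price of stability for two time labels}
\label{sec:two}
In this section, $N_2[w]$ denotes the set consisting of $w$ and its late neighbours.
Since $\tau=2$, a path that starts with the edge $vw$ ends in $N_2[w]$.
It ends at $w$ if that edge has label $2$.

\begin{theorem}\label{thm:two}
Let $\tau=2$ and $\alpha>2$.
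Every equilibrium has at least $\frac14n^{3/2}$ edges, and some equilibrium has at most $7n^{3/2}$ edges.
Consequently,
\[
PoS_2(\alpha,n)=\Theta\left(1+\frac{\min\{\alpha,n\}}{\sqrt n}\right).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.}
We claim that $|N_2[w]|\leq3\deg(x)$ whenever $x\in N_2[w]$.
This is clear for $x=w$.
Otherwise, $x$ must reach each vertex of $N_2[w]\setminus\{x,w\}$ by a path whose second vertex is a neighbour $z\neq w$.
By Lemma~\ref{lem:necessary}(e), each $z$ accounts for at most three such vertices, namely itself and two common late neighbours of $z$ and $w$.
Thus $|N_2[w]|\leq2+3(\deg(x)-1)$, which proves the claim.

It follows that $\sum_{x\in N_2[w]}1/\deg(x)\leq3$ for every $w$.
Let $v$ have minimum degree.
The sets $N_2[w]$, for $w$ adjacent to $v$, cover $V\setminus\{v\}$.
By the Cauchy--Schwarz inequality,
\[
\frac{n^2}{2m}\leq\sum_{x\in V}\frac1{\deg(x)}\leq1+3\deg(v)\leq4\deg(v)\leq\frac{8m}n.
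\]
Hence $m\geq\frac14n^{3/2}$.

\emph{Construction.}
We use the classical point--line incidence graph over $\mathbb Z_p$~\cite{KST54}.
Choose a prime $p$ with $\sqrt n\leq p\leq2\sqrt n$, and let $k=\lfloor n/(2p)\rfloor<p$.
For $0\leq a<k$, the \emph{group} $Q_a$ consists of $p$ \emph{points} $(a,x)$ and $p$ \emph{lines} $[a,y]$, where $x,y\in\mathbb Z_p$.
The remaining vertices form a set $P$ with $|P|<2p$.
The purchases are as follows, with owners chosen arbitrarily where unspecified.
\begin{itemize}
\item Each pair inside a group is joined with label $1$. An edge of this kind between a point and a line is owned by the point.
\item Each pair meeting $P$ is joined with label $1$. If one endpoint is outside $P$, that endpoint is the owner.
\item The line $[a,y]$ buys an edge of label $2$ to the point $(a',y+aa')$ of each other group $Q_{a'}$. We call these the points \emph{of} the line.
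\end{itemize}
There are at most $np+2np+nk/2\leq7n^{3/2}$ edges.
For $z\notin P$, the set $N_2[z]$ avoids $P$ and meets each group in exactly one vertex.
Hence all distances are at most $2$.
Also, two distinct lines have at most one point in common, and none if they belong to the same group.

Fix a player $v$, and let $O$ be the set of vertices to which it buys edges.
We show that $|N_2[z]\cap O|\leq1$ for every $z\neq v$.
This is clear if $z\in P$, since then $N_2[z]=\{z\}$, and if $v\in P$, since then $O\subseteq P$.
So let $z\notin P$ and $v\in Q_a$.
If $v$ is a point, then $O\subseteq Q_a\cup P$ and we are done.
If $v$ is a line, then $O\setminus P$ consists of lines of $Q_a$ and of the points of $v$.
There are two cases.
\begin{itemize}
\item \textit{$z$ is a line.} It is the only line in $N_2[z]$. This set contains at most one point of $v$, and none if $z\in Q_a$.
\item \textit{$z$ is a point.} It is the only point in $N_2[z]$. This set contains at most one line of $Q_a$, and that line is $v$ if $z$ is a point of $v$.
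\end{itemize}

Next, a free edge $vz$ leads to no vertex of $O$.
Indeed $z\notin O$, which settles the cases where $\lambda(vz)=2$ or $v\in P$.
In the remaining case, $v$ and $z$ lie in the same group.
Then $N_2[z]$ contains no other vertex of that group, no vertex of $P$, and no point of $v$.

So every strategy of finite cost makes at least $|O|$ purchases.
By Observation~\ref{obs:twohop} with $W=V$, the profile is an equilibrium.

\emph{Price of stability.}
For $\tau=2$, equality holds in~\eqref{eq:basic} for every equilibrium.
The best one therefore costs $\Theta(n^2+\alpha n^{3/2})$, whereas $OPT_2(\alpha,n)=\Theta(n^2+\alpha n)$.
\qed
\end{proof}

\section{Low price of stability from three time labels on}
\label{sec:upper}
We construct two families of equilibria.
The first uses three labels and costs at most about $3(n+\alpha)n$.
The second has almost all distances equal to $2$ when $\alpha=o(n)$, and its number of edges decreases as the lifetime grows.

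In the first family, a typical vertex buys an early edge to one centre and receives a late edge from another.
This pattern also appears in the reachability equilibrium of~\cite[Theorem~7]{GKMS26}.

\begin{theorem}\label{thm:three}
For $\alpha\geq4$ and $n\geq6$, there is an equilibrium with labels in $\{1,2,3\}$ and social cost at most $3(n+\alpha)n+n^2/\alpha$.
\end{theorem}
\begin{proof}
Write $n=3N+\rho$ with $\rho\in\{0,1,2\}$, and let $k=\lceil N/\lfloor\alpha\rfloor\rceil$.
Split $N$ as evenly as possible into $k$ integers.
Each of them lies between $2$ and $\alpha$.
For each such integer $\ell$, create a \emph{main block} with three \emph{centres} $h_0,h_1,h_2$, each having $\ell-1$ leaves.
With indices modulo $3$:
\begin{itemize}
\item $h_i$ buys $(h_{i+1},2)$, and $(x,3)$ for each of its leaves $x$;
\item each leaf of $h_i$ buys $(h_{i+1},1)$.
\end{itemize}
The \emph{gate} of the block is $h_0$.
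If $\rho>0$, the remaining vertices form one more block, with gate $z$.
If $\rho=2$, then $z$ buys an edge of label $2$ to the other vertex $z'$ of this block.
Every vertex that is not a gate buys an edge of label $1$ to the gate of every other block.
If $\rho=1$, the gates of the main blocks also buy $(z,1)$.

No late edge joins two blocks, so a temporal path stays in the block of its second vertex.
We check that every player $v$ is content with every block $W$.
In the first three cases below, $v$ is within distance $2$ of all of $W$, and we apply Observation~\ref{obs:twohop}.
\begin{itemize}
\item \textit{$v$ is a gate outside $W$, and $|W|\geq2$.}
It has free edges of label $1$ to all non-gates of $W$, and can reach the gate through one of the leaves of that gate.
It buys nothing towards $W$.

\item \textit{$W$ is the block of $z$, in the remaining cases.}
A player outside $W$ has no free edge to $W$, so it needs its one purchase.
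If $\rho=2$, then $z$ must buy an edge to its leaf $z'$.
There are no other purchases towards $W$.

\item \textit{$W$ is a main block and $v=h_i\in W$.}
It must buy an edge to each of its leaves.
These edges and its free edges, which go to $h_{i-1}$ and to the leaves of $h_{i-1}$, do not lead to $h_{i+1}$.
So it needs one more purchase, as in its present strategy.

\item \textit{$W$ is a main block, and $v$ is a leaf in $W$ or a non-gate outside $W$.}
Without a purchase towards $W$, it reaches at most its own centre.
Assign the default distance $1$ to its own centre if $v\in W$, distance $2$ to the other centres, and distance $3$ to the leaves other than $v$.
Let $D$ be the sum of these defaults.
A centre is closer than its default only if $v$ buys an edge to it.
A leaf is closer only if $v$ buys an edge to it or to its centre.
So each purchase saves at most $\max\{\ell,2\}=\ell\leq\alpha$.
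With $j\geq1$ purchases, we get
\[
c_W(v)\geq D+j(\alpha-\ell)\geq D+\alpha-\ell.
\]
The present strategy enters a centre other than its own at time $1$, and attains this value.
\end{itemize}
Hence the profile is an equilibrium.

There are fewer than $n$ edges of label $3$.
Apart from these, each player buys at most one edge towards each block, so $m\leq(k+2)n$.
The distances from any player sum to at most $8\ell-3$ over a main block, and to at most $3$ over the block of $z$.
Their total is thus at most $8N\leq8n/3$.
Since $k\leq1+\frac n{3(\alpha-1)}$, we obtain
\[
c(\mathcal G)\leq\alpha(k+2)n+\frac83n^2\leq3\alpha n+3n^2+\frac{n^2}{3(\alpha-1)},
\]
and the last term is at most $n^2/\alpha$.
\qed
\end{proof}

In the labelling of $K_{2,n-2}$ from~\cite{BNSTY26}, the two labels at each vertex of degree $2$ have a constant sum.
The second family uses longer words of constant sum, over a smaller alphabet.
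Each hub receives just enough leaves to make every letter worth buying.

\begin{theorem}\label{thm:code}
Let $\alpha\geq2$ and $\tau\geq3$.
Let $r\geq4$ be an even integer with $(\tau-1)^{r-1}\geq rn$.
If $n\geq(r+2)(\alpha+2)$, then there is an equilibrium with lifetime $\tau$ and social cost at most $2n^2+(r+2)\alpha n$.
\end{theorem}
\begin{proof}
Let $b=\lceil\alpha\rceil$ and $q=\tau-1$.
The vertices are \emph{hubs} $h_1,\dots,h_r$, disjoint sets $C_1,\dots,C_r$ of $b$ leaves each, a vertex $y$, and a set $X$ of the remaining vertices.
By assumption, $|X|=n-r(b+1)-1\geq2b$.

\emph{The code.}
Consider the words in $[q]^r$ whose letters sum to $r(q+1)/2$.
This set is closed under complementation, which replaces each letter $t$ by $q+1-t$, and at most one word is its own complement.
A word lies in the set if its first half and the complement of its second half have the same sum.
Such a sum takes at most $rq$ values.
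By the Cauchy--Schwarz inequality, the set has at least $q^r/(rq)\geq n$ words.
We can thus give distinct words $\omega(x)$ to the vertices $x\in X$, using at least $b$ complementary pairs.
Then:
\begin{itemize}
\item for distinct $x,x'\in X$, there is an $i$ with $\omega_i(x)<\omega_i(x')$, since the sums are equal;
\item every word has at least two letters larger than $1$, since $r-1+q<r(q+1)/2$;
\item for each $i$, at least $b$ vertices $x\in X$ satisfy $\omega_i(x)\geq2$.
\end{itemize}
By the last property, we can assign to each $u\in C_i$ a vertex $g(u)\in X$ with $\omega_i(g(u))\geq2$, so that $g$ is injective on each $C_i$.

\emph{The profile.}
\begin{itemize}
\item Hub $h_i$ buys $(u,\tau)$ for all $u\in C_i$.
\item Vertex $y$ buys $(h_i,1)$ for all $i$.
\item Vertex $x\in X$ buys $(y,2)$, and $(h_i,\omega_i(x))$ for all $i$.
\item Leaf $u\in C_i$ buys $(g(u),1)$, and $(h_j,1)$ for all $j\neq i$.
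\end{itemize}
A hub is adjacent to all non-hubs, and reaches any other hub through a leaf of that hub.
A non-hub outside $C_i$ reaches $C_i$ through $h_i$.
A vertex of $X$ or a leaf reaches any vertex of $X$ through a hub, by the first two properties of the code.
The vertex $y$ is adjacent to all of $X$, and a leaf $u$ reaches $y$ through $g(u)$.
So all distances are at most $2$, except between two leaves $u,u'\in C_i$.
These are joined by the temporal path $u,g(u),h_i,u'$.
As $m\leq(r+1)n$, the social cost is at most $\alpha(r+1)n+2n^2+(b-1)n$, which is within the stated bound.

\emph{Stability.}
A hub must buy an edge to each of its leaves.
By Observation~\ref{obs:twohop}, it is content with $V$.
For any other player $v$, we partition $V$ into $X\cup\{y\}$ and the sets $T_i=C_i\cup\{h_i\}$.
\begin{itemize}
\item \textit{The part $X\cup\{y\}$.}
Player $y$ buys nothing towards this part.
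All late edges at $y$ have label $2$ and go to $X$.
So a temporal path from $v\neq y$ to $y$ starts with an edge to $X\cup\{y\}$.
Player $v$ has no such free edge, and hence needs its one purchase.
In both cases, Observation~\ref{obs:twohop} applies.

\item \textit{A part $T_i$ with $v\notin T_i$.}
Player $v$ has no free edge to $h_i$, and has $f\leq1$ free edges to $C_i$.
At present $c_{T_i}(v)=\alpha+1+2b-f$.
This is optimal among the strategies that buy an edge to $h_i$, because each further purchase saves at most $1$.
Under any other strategy, $h_i$ is at distance at least $2$.
Each of the $b-f$ leaves without a free edge then contributes at least $\min\{3,\alpha+1\}=3$.
The total is at least $2+f+3(b-f)$.
It exceeds the present value by $b+1-f-\alpha\geq0$.

\item \textit{The part $T_i$ with $v\in C_i$.}
At present $c_{T_i}(v)\leq1+3(b-1)$.
The free edge to $h_i$ has label $\tau$ and leads no further.
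If $v$ buys no edge to $h_i$, then every other leaf of $h_i$ contributes at least $3$.
If it does, then $c_{T_i}(v)\geq\alpha+1+2(b-1)\geq1+3(b-1)$.
\end{itemize}
Hence no player has an improving deviation.
\qed
\end{proof}

For $\tau\geq3$, define
\[
\Lambda=\frac{\log n}{\log(\tau-1)}
\qquad\text{and}\qquad
\beta=\frac{\alpha\Lambda}n.
\]
Thus $\beta$ compares the price of $\Lambda$ edges with the price of one more hop to every player.

\begin{corollary}\label{cor:upper}
Let $\tau\geq3$.
Then $PoS_\tau(\alpha,n)\leq\frac32+O(n^{-1/2})$, uniformly in $\alpha$ and $\tau$.
If $\alpha=o(n)$, then $PoS_\tau(\alpha,n)\leq1+\frac12\min\{1,\beta\}+o(1)$.
\end{corollary}
\begin{proof}
By Observation~\ref{obs:basic}(iii), we may assume $\alpha>2$.
Let $r\geq4$ be the least even integer with $(\tau-1)^{r-1}\geq rn$.
For large $n$ we have $r\leq2\log n$.
By minimality, either $r=4$ or $(\tau-1)^{r-3}<2n\log n$.
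Hence $r\leq(1+o(1))\Lambda+4$.

We compare the two constructions with Observation~\ref{obs:basic}(iv).
For $\alpha\geq\sqrt n$, Theorem~\ref{thm:three} gives a ratio of at most $\frac32+O(n^{-1/2})$.
For $\alpha<\sqrt n$ and large $n$, Theorem~\ref{thm:code} applies and gives $1+O(\log n/\sqrt n)$.
This proves the first statement.

For the second, we may pass to a subsequence on which $\beta$ converges in $[0,\infty]$.
If the limit is at least $1$, the first statement suffices.
Otherwise $(r+2)(\alpha+2)\leq(\beta+o(1))n\leq n$ for large $n$.
Theorem~\ref{thm:code} then gives an equilibrium of cost at most $(2+\beta+o(1))n^2$.
\qed
\end{proof}

\section{High social cost for a short lifetime}
\label{sec:lower}
We now bound the cost of all equilibria from below.
Let $\varphi(\beta)=\beta-\beta^2/4$ for $\beta\leq2$, and $\varphi(\beta)=1$ for $\beta\geq2$.

\begin{theorem}\label{thm:lower}
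Let $\alpha>2$ and $\tau\geq3$, and let $\mathcal G$ be an equilibrium with lifetime $\tau$.
\begin{enumerate}
\item[(i)] We have $c(\mathcal G)\geq(2+\varphi(\beta)-o(1))n^2$.
\item[(ii)] If $\alpha=o(n)$ and $\tau\to\infty$, then $c(\mathcal G)\geq(2+\min\{1,\beta\}-o(1))n^2$.
\end{enumerate}
\end{theorem}

If $\alpha<n/\log^2n$, then $\beta\leq1/\log n$, and both bounds follow from~\eqref{eq:basic}.
They are also trivial if $c(\mathcal G)>3n^2$.
Until the end of the proof, we therefore assume that $n$ is large and that
\[
\alpha\geq\frac n{\log^2n},\qquad m\leq\frac{3n^2}\alpha\leq3n\log^2n.
\]

Let $\Delta=\log^4n$ and $\eta=n/\log^8n$.
A vertex is \emph{light} if its degree is at most $\Delta$, and \emph{heavy} otherwise.
There are at most $2m/\Delta=o(n)$ heavy vertices.
For a light vertex $v$, let $H(v)$ be its set of heavy neighbours, and define its \emph{excess} as
\[
\ex(v)=\alpha|H(v)|+\far(v).
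\]
Since $\sum_{v\text{ light}}|H(v)|\leq m=o(n^2)$, inequality~\eqref{eq:basic} gives
\begin{equation}\label{eq:excess}
c(\mathcal G)\geq2n^2+\sum_{v\text{ light}}\ex(v)-o(n^2).
\end{equation}

A vertex is \emph{local} to a light vertex $v$ if it equals $v$, is adjacent to $v$, or shares a light neighbour with $v$.
At most $\Delta^2+1$ vertices are local to $v$.
Every other vertex within distance $2$ of $v$ is reached through a vertex of $H(v)$, and is a late neighbour of that vertex.

For any vertex $w$, let $X_w$ be the set of light vertices that own a late edge to $w$.
We first show that a set of vertices which meets each $X_w$ sparsely is expensive to reach.

\begin{lemma}\label{lem:counting}
Let $U$ be a set of light vertices with $|U\cap X_w|\leq\eta$ for all $w$.
Then $\ex(v)\geq|U|-o(n)$ for every light vertex $v$.
\end{lemma}
\begin{proof}
Let $U_w$ be the set of late neighbours of $w$ in $U$.
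For $w\neq w'$, a member of $U_w\cap U_{w'}$ lies in $X_w\cup X_{w'}$ or is counted by Lemma~\ref{lem:necessary}(d).
Hence
\[
|U_w\cap U_{w'}|\leq2\eta+2+2n/\alpha\leq3\eta.
\]

Suppose that $U_w\neq\emptyset$, and choose $x\in U_w$ with $\lambda(xw)$ maximum.
No path $x,w,x'$ with $x'\in U_w$ is temporal.
So a member of $U_w$ within distance $2$ of $x$ is $x$ itself, a neighbour of $x$, or a member of $U_{w'}$ for a neighbour $w'\neq w$ of $x$.
There are at most $1+\Delta+3\eta\Delta\leq4\eta\Delta\leq4\alpha/\log^2n$ such vertices.
By Lemma~\ref{lem:necessary}(b), it follows that $|U_w|\leq(1+4/\log^2n)\alpha$.

For a light vertex $v$, we conclude that
\[
|U|\leq\far(v)+\Delta^2+1+\sum_{w\in H(v)}|U_w|
\leq\left(1+\frac4{\log^2n}\right)\ex(v)+\Delta^2+1.
\]
As $|U|\leq n$, the lemma follows.
\qed
\end{proof}

The next lemma is the random deletion step.
Suppose that, for every light $x$, the set $H(x)$ is partitioned into two sets $B(x)$ and $R(x)$.
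Given a probability distribution $\mu$ on the labels, define the \emph{weight} of $x$ as
\[
\pi(x)=\prod_{u\in B(x)}\mu(\lambda(xu)).
\]
A set of vertices \emph{agrees at $u$} if all its members are joined to $u$ with the same label.

\begin{lemma}\label{lem:deletion}
For every $w$, there is a set $Y\subseteq X_w$ with $|Y|\geq\sum_{x\in X_w}\pi(x)$ and with the following property.
For every $Y'\subseteq Y$ with $|Y'|\geq4\Delta^2$, there is a heavy vertex $u$ at which $Y'$ does not agree, and such that $u\in R(x)$ for at least $|Y'|/(4\Delta)$ vertices $x\in Y'$.
\end{lemma}
\begin{proof}
Draw a label $\xi(u)$ from $\mu$ independently for every heavy vertex $u$.
Let $Y$ consist of those $x\in X_w$ with $\lambda(xu)=\xi(u)$ for all $u\in B(x)$.
Its expected size is $\sum_{x\in X_w}\pi(x)$, and we fix an outcome in which it is at least this large.

Let $Y'\subseteq Y$ with $|Y'|\geq4\Delta^2$.
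At least $\frac12|Y'|(|Y'|-\Delta^2-1)\geq\frac14|Y'|^2$ unordered pairs in $Y'$ are not local to each other.
By Lemma~\ref{lem:necessary}(a), the two vertices of such a pair are at distance $2$.
They are therefore joined with different labels to a common heavy neighbour $u$.
One of these labels differs from $\xi(u)$.
So we can order the pair as $(x,x')$ with $u\in R(x)$, and we call $u$ its witness.

Some vertex $x'$ is the second member of at least $|Y'|/4$ pairs.
It has at most $\Delta$ neighbours, so at least $|Y'|/(4\Delta)$ of these pairs have the same witness $u$.
This vertex $u$ has both required properties.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}(i)]
Let $R(x)=\{u\in H(x):\lambda(xu)=\tau\}$ and $B(x)=H(x)\setminus R(x)$.
Let $\mu$ be uniform on $[\tau-1]$.
Fix $w$, and let $Y$ be given by Lemma~\ref{lem:deletion}.

Suppose that $|Y|\geq16\Delta^3$.
The lemma gives a vertex $u_1$ and a set $Y_1\subseteq Y$ of at least $4\Delta^2$ vertices joined to $u_1$ with label $\tau$.
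Applied to $Y_1$, it gives a vertex $u_2$ joined with label $\tau$ to at least $\Delta\geq3$ members of $Y_1$.
Since $Y_1$ agrees at $u_1$, we have $u_2\neq u_1$.
This contradicts Lemma~\ref{lem:necessary}(e).
Hence
\[
\sum_{x\in X_w}(\tau-1)^{-|H(x)|}\leq\sum_{x\in X_w}\pi(x)<16\Delta^3
\qquad\text{for every }w.
\]

Let $U$ be the set of light vertices $x$ with $(\tau-1)^{|H(x)|}\leq\eta/(16\Delta^3)$, and write $|U|=\gamma n$.
The last display gives $|U\cap X_w|\leq\eta$ for all $w$.
By Lemma~\ref{lem:counting}, each member of $U$ has excess at least $\gamma n-o(n)$.
Every other light vertex $x$ has $|H(x)|\geq(1-o(1))\Lambda$, and hence excess at least $(1-o(1))\beta n$.
With $\beta'=\min\{\beta,2\}$, we obtain
\[
\frac1{n^2}\sum_{v\text{ light}}\ex(v)\geq\gamma^2+(1-\gamma)\beta'-o(1)\geq\beta'-\frac{\beta'^2}4-o(1).
\]
Together with~\eqref{eq:excess}, this proves (i).
\qed
\end{proof}

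This argument leaves room for an equilibrium in which some players pay for long words while the others have a small excess.
To exclude this, we show that a player with a long word could drop most of it and copy one of the others.

\begin{proof}[of Theorem~\ref{thm:lower}(ii)]
We may pass to a subsequence on which $\beta$ converges in $[0,\infty]$.
If the limit is $0$ or at least $2$, then (i) suffices.
So let it lie in $(0,2)$.
Then $\Lambda=\beta n/\alpha\to\infty$, that is, $\tau=n^{o(1)}$.
Fix an integer $\kappa\geq2$.

For every light $x$, we build sets $A(x)\subseteq H(x)$ and $Z(x)$ greedily, starting from empty sets.
Suppose that there are $\kappa$ vertices of $H(x)\setminus A(x)$ to which $x$ owns late edges, and a vertex $z\neq x$ such that $\{x,z\}$ agrees at each of them.
Then we add these $\kappa$ vertices to $A(x)$ and add $z$ to $Z(x)$.
We repeat this for as long as possible.
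At the end, $|Z(x)|\leq|A(x)|/\kappa$.

\emph{Case 1: some light $x$ has $|A(x)|\geq(1-1/\kappa)\Lambda$.}
Let $v$ be any light vertex.
Consider the deviation in which $x$ drops its edges to $A(x)$ and buys edges of label $1$ to $Z(x)\cup H(v)$.
By Lemma~\ref{lem:necessary}(c), no distance from $x$ grows by more than $1$.
Every late neighbour of a vertex of $H(v)$ is now within distance $2$ of $x$.
So the distance to a vertex $y$ can grow only if $y$ was adjacent to $x$, or $y$ is local to $v$, or $d(v,y)\geq3$.
The deviation is not profitable, hence
\[
\alpha|A(x)|\leq\frac{\alpha|A(x)|}\kappa+\alpha|H(v)|+\Delta+\Delta^2+1+\far(v).
\]
Thus $\ex(v)\geq(1-1/\kappa)^2\beta n-o(n)$ for every light $v$.

\emph{Case 2: every light $x$ has $|A(x)|<(1-1/\kappa)\Lambda$.}
Let
\[
B(x)=A(x)\cup\{u\in H(x):\lambda(xu)=1\},\qquad R(x)=H(x)\setminus B(x).
\]
All edges from $x$ to $R(x)$ are late.
Let $\mu(1)=\frac12$, and $\mu(t)=\frac1{2(\tau-1)}$ for $2\leq t\leq\tau$.
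Fix $w$, and let $Y$ be given by Lemma~\ref{lem:deletion}.
We claim that
\begin{equation}\label{eq:Y}
|Y|<4\Delta^2(8\tau\Delta)^{\kappa+1}=n^{o(1)}.
\end{equation}

Suppose not, and apply the lemma $\kappa+1$ times, starting with $Y'=Y$.
Each application gives a vertex $u$.
Classify the members $x$ of $Y'$ with $u\in R(x)$ by the label of $xu$ and by whether $x$ owns $xu$.
Replace $Y'$ by the largest class.
This divides $|Y'|$ by at most $8\tau\Delta$.
The new set agrees at $u$, so $u$ is never chosen again.

We end with distinct vertices $u_1,\dots,u_{\kappa+1}$ and a set $Y^*$ with $|Y^*|\geq4\Delta^2>2+2n/\alpha$.
The set $Y^*$ agrees at each $u_i$, and $u_i\in R(x)$ for all $x\in Y^*$.
Moreover, each $u_i$ owns either all or none of its edges to $Y^*$.
By Lemma~\ref{lem:necessary}(d), at most one $u_i$ owns them.
Take distinct $x,z\in Y^*$.
Then $x$ owns late edges to $\kappa$ vertices of $H(x)\setminus A(x)$ at which $\{x,z\}$ agrees.
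The greedy procedure for $x$ could have continued, a contradiction.
This proves~\eqref{eq:Y}, so each $X_w$ has total weight at most $n^{o(1)}$.

Let $K=\Lambda\sqrt{\log(\tau-1)}$, and let $U$ be the set of light vertices $x$ with $|H(x)|\leq K$.
Since $\tau\to\infty$, the number of light vertices outside $U$ is at most
\[
\frac mK\leq\frac{3n^2}{\alpha K}=\frac{3n}{\beta\sqrt{\log(\tau-1)}}=o(n).
\]
For the same reason, $K=o(\log n)$.
So every $x\in U$ has weight
\[
\pi(x)=2^{-|B(x)|}(\tau-1)^{-|A(x)|}\geq2^{-K}n^{-1+1/\kappa}=n^{-1+1/\kappa-o(1)}.
\]
Hence $|U\cap X_w|\leq n^{1-1/\kappa+o(1)}\leq\eta$ for all $w$.
Lemma~\ref{lem:counting} gives $\ex(v)\geq n-o(n)$ for every light $v$.

In both cases, \eqref{eq:excess} yields $c(\mathcal G)\geq\bigl(2+(1-1/\kappa)^2\min\{1,\beta\}-o(1)\bigr)n^2$.
As $\kappa$ is arbitrary, (ii) follows.
\qed
\end{proof}

\begin{corollary}\label{cor:main}
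Let $\tau\geq3$ and $\beta=\frac{\alpha\log n}{n\log(\tau-1)}$.
\begin{enumerate}
\item[(i)] If $\alpha=o(n)$, then
\[
1+\tfrac12\varphi(\beta)-o(1)\leq PoS_\tau(\alpha,n)\leq1+\tfrac12\min\{1,\beta\}+o(1).
\]
\item[(ii)] If $\alpha=o(n)$ and $\tau\to\infty$, then $PoS_\tau(\alpha,n)=1+\frac12\min\{1,\frac{\alpha\log n}{n\log\tau}\}+o(1)$.
\item[(iii)] If $\tau=n^{o(1)}$, then $\sup_{\alpha>0}PoS_\tau(\alpha,n)\to\frac32$.
\item[(iv)] We have $PoS_\tau(\alpha,n)\to1$ for every sequence $\alpha=o(n)$ if and only if $\liminf_{n\to\infty}\log\tau/\log n>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\alpha\leq2$, we have $\beta=o(1)$ and $PoS_\tau(\alpha,n)=1$.
For $2<\alpha=o(n)$, Observation~\ref{obs:basic}(iv) gives $OPT_\tau(\alpha,n)=(2+o(1))n^2$.
So (i) and (ii) follow from Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}, using $\log(\tau-1)\sim\log\tau$ in (ii).

If $\tau=n^{o(1)}$, take $\alpha=2n/\Lambda$.
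Then $\alpha=o(n)$ and $\beta=2$, so $PoS_\tau(\alpha,n)\to\frac32$ by (i).
The uniform bound of Corollary~\ref{cor:upper} completes (iii).

If the lower limit in (iv) is positive, then $\Lambda$ is bounded.
Hence $\beta\to0$ for every $\alpha=o(n)$, and (i) applies.
Otherwise $\tau=n^{o(1)}$ along a subsequence.
On that subsequence, the choice $\alpha=2n/\Lambda$ gives the limit $\frac32$.
\qed
\end{proof}

\section{Conclusion and perspectives}
A deadline that is almost harmless to a planner can exclude all efficient equilibria of the dynamic network creation game.
In the worst case over $\alpha$, the price of stability is $1$ for one instant and $\Theta(\sqrt n)$ for two.
It is $\frac32+o(1)$ for every lifetime from three to $n^{o(1)}$.
For $\alpha=o(n)$, a polynomial lifetime brings it back to $1+o(1)$.

Two ranges are not fully determined.
For constant $\tau\geq3$ and $0<\beta<2$, the bounds of Corollary~\ref{cor:main}(i) differ, by $\frac18$ in the worst case $\beta=1$.
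Our proof of the matching bound uses that edges of label $1$ contribute a negligible part of a word, and this fails for a fixed alphabet.
For $\tau\geq3$ and $\alpha=\Omega(n)$, the upper bound $\frac32+o(1)$ holds, but we do not determine the exact value.

Another direction is to let the prices depend on time.
Our lower bounds use the fact that an edge at time $1$ costs no more than a later one.
It would be interesting to know whether a discount on late slots restores efficient equilibria with a constant lifetime.

\end{document}
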